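\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\theoremstyle{plain}
\newtheorem{thrm}{Theorem}[subsection]
\newtheorem{lemma}[thrm]{Lemma}
\newtheorem{prop}[thrm]{Proposition}
\newtheorem{coro}[thrm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thrm]{Definition}
\newtheorem{ex}[thrm]{Example}

\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\an}{\mathrm{an}}
\newcommand{\de}{\mathrm{de}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\ma}{\mathrm{ma}}
\newcommand{\ngh}{\mathrm{ne}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title[Testable implications of nonparametric Bayesian networks]{Marginal independence structure and the testable implications of nonparametric Bayesian networks}
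\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine what hypothesis tests can establish about the graph of a Bayesian network when each variable is finite-valued or continuous, the joint density is otherwise unrestricted, and the level of a test must hold over the whole model.
For every DAG, we show that an alternative can be detected if and only if it lies outside an explicit hidden-variable model, in which continuous variables pass unobserved information to their children.
This extends the no-free-lunch theorem of Shah and Peters from one conditional independence statement to all DAG models.
We then prove that two DAGs admit the same valid tests if and only if they have the same unconditional dependence graph after every deletion of discrete nodes.
This relation is generated by three local moves and can be decided in polynomial time.
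For discrete data it is Markov equivalence, and for continuous data it is unconditional equivalence.
In the continuous case, a DAG has testable implications beyond its marginal independences exactly when its unconditional dependence graph contains an induced path on four nodes.
\end{abstract}

\maketitle

\section{Introduction}

A directed acyclic graph (DAG) $\D=(V,E)$ expresses a hypothesis about a random vector $X=(X_v)_{v\in V}$.
Its \emph{DAG model} $\M(\D)$ consists of the distributions with a density under which
\begin{equation}\label{eq:markov}
X_v\indep X_{V\setminus(\de(v)\cup\pa(v))}\mid X_{\pa(v)}\qquad\text{for all }v\in V,
\end{equation}
where $\pa(v)$ and $\de(v)$ are the parents and descendants of $v$.
DAGs with the same model form a \emph{Markov equivalence class} (MEC) \cite{VP90}, and this class is the customary target of causal discovery.

Whether that target can be reached from a sample, with control of the error probability, is a separate question.
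Shah and Peters \cite{SP20} proved that if $X_c$ is continuous, then a test of $X_a\indep X_b\mid X_c$ that has level $\alpha$ over all densities has power at most $\alpha$ against every alternative.
Known smoothness bounds restore power \cite{NBW21}, and pointwise versions of the problem are studied in \cite{BSGM26,S26}.
These results treat one statement at a time, whereas a DAG imposes many at once.
General topological criteria tie testability to the weak closure of the null hypothesis \cite{BSGM26,DP94}.
To our knowledge, however, neither this closure nor the set of detectable alternatives has been determined for a general DAG.

A much coarser invariant than the MEC is the \emph{unconditional dependence graph} $\U^\D$, which joins two nodes when they have a common ancestor \cite{MDMS22,TIL15}.
DAGs sharing this graph form an \emph{unconditional equivalence class} (UEC).
Deligeorgaki, Markham, Misra and Solus \cite{DMMS22} described these graphs through their edge clique covers, counted them, and proposed them as a target of estimation when the full DAG is out of reach.

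In this paper we show that unconditional dependence graphs govern the nonparametric testing of DAG models.
Throughout, all variables are observed, each is either \emph{discrete} (finite-valued) or \emph{continuous}, and the data are i.i.d.\ from a distribution with a density.
A test of $\D$ is \emph{valid} at level $\alpha$ if it rejects with probability at most $\alpha$ under every member of $\M(\D)$.
The results fall into three groups.

\subsection*{The testable implications of a DAG}
In Section~\ref{sec:relaxed} we attach to $\D$ a hidden-variable model $\Lc(\D)$, its \emph{relaxed model}.
In this model a continuous node hands its children everything it knows, and not only its own value.
Theorem~\ref{thrm:dichotomy} shows that no valid test of $\D$ has power above its level against a density in $\Lc(\D)$, while one sequence of valid tests is consistent against every distribution outside $\Lc(\D)$.
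It also identifies $\Lc(\D)$ as the weak closure of $\M(\D)$.

The negative half holds even if validity is required only for positive, faithful, polynomial densities.
It applies to a fixed alternative, however strong its dependences, and so differs from the obstruction caused by nearly unfaithful distributions \cite{RSSW03}.
Its proof builds on the device, used in \cite{SP20}, of hiding information in the low-order digits of a continuous variable.

\subsection*{The combinatorics of indistinguishability}
Call two DAGs \emph{indistinguishable} if they have the same valid tests at every level and sample size.
Theorem~\ref{thrm:classification} states that $\D$ and $\D'$ are indistinguishable if and only if
\[
\U^{\D-K}=\U^{\D'-K}\qquad\text{for every set $K$ of discrete nodes,}
\]
where $\D-K$ is obtained by deleting $K$.
One might expect the answer to be agreement of all d-separations with discrete conditioning sets, but that is false (Example~\ref{ex:instrument2}).
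The theorem also gives three moves that connect each class, and a polynomial-time decision procedure.
Its two extreme cases are Markov equivalence and unconditional equivalence, for which transformational characterizations were found separately in \cite{C95} and \cite{MDMS22}.
We then identify the DAGs for which no alternative is detectable, and those for which every alternative is.

\subsection*{The statistics of unconditional equivalence}
Section~\ref{sec:continuous} treats the case in which all variables are continuous.
The relaxed model then has one hidden variable for each clique in the minimum edge clique cover of $\U^\D$.
Every valid confidence set for the DAG retains each member of the true UEC with the nominal probability, and under faithfulness a suitable confidence set singles out that class.
The marginal independences thus determine all testable implications of the DAG.
They do not always exhaust them: further implications exist exactly when $\U^\D$ has an induced path on four nodes.

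\section{The Relaxed Model}\label{sec:relaxed}

This section defines the hidden-variable model that appears in our main theorems and proves that it is closed under weak limits.
We start by fixing notation.

\subsection{Preliminaries}
Let $V$ be a set of $n$ nodes.
In a DAG on $V$, each node counts among its own ancestors $\an(v)$ and descendants $\de(v)$.
A \emph{source} has no parents, a \emph{sink} has no children, and $\ma(v)$ is the set of sources in $\an(v)$.
A \emph{trek} is a path without colliders.
Distinct nodes $u,v$ are adjacent in $\U^\D$ if they have a common ancestor.
Equivalently, they are joined by a trek, or $\ma(u)\cap\ma(v)\neq\emptyset$ \cite[Section~2.2]{DMMS22}.
A source lies in the closed neighborhood $\ngh[v]$ of $v$ in $\U^\D$ exactly when it lies in $\ma(v)$.
Hence
\begin{equation}\label{eq:nbhd}
\ngh[u]\subseteq\ngh[v]\iff\ma(u)\subseteq\ma(v).
\end{equation}

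The nodes are partitioned as $V=F\sqcup C$.
A discrete node $v\in F$ has state space $\X_v=\{0,1,\dots,r_v\}$ with $1\le r_v<\infty$.
A continuous node $v\in C$ has state space $\X_v=[0,1]$; real-valued variables are covered by a monotone change of scale.
Let $\mu_v$ be the uniform distribution on $\X_v$, and let $\Pc$ be the set of distributions on $\X=\prod_v\X_v$ with a density relative to $\mu=\bigotimes_v\mu_v$.
All functions are Borel, and $\TV$ is total variation distance.
\emph{Noise variables} are independent and uniform on $[0,1]$.
By interleaving digits, we may pack finitely many of them into one, or split one into several.

The model $\M(\D)$ is the set of $P\in\Pc$ satisfying \eqref{eq:markov}.
We use the standard equivalent descriptions \cite{L96}: the density is a product of kernels $p_v(x_v\mid x_{\pa(v)})$; every d-separation holds as a conditional independence; and each variable is independent of its predecessors in a topological order given its parents.
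Equivalently again, $P$ is generated by equations $X_v=h_v(X_{\pa(v)},\xi_v)$ with noise variables $\xi_v$.
The distribution is \emph{faithful} to $\D$ if its only conditional independences are the d-separations.

The \emph{lift} of a random vector $B\in\{0,1\}^V$ is given by $X_v=B_v$ for $v\in F$ and $X_v=(B_v+U_v)/2$ for $v\in C$, where the $U_v$ are new noise variables.
It has a density and satisfies the same conditional independences as $B$.
Almost surely $B_v=\beta(X_v)$, where $\beta(x)=1$ if $x\ge 1/2$ and $\beta(x)=0$ otherwise.

A \emph{test} with sample size $N$ is a function $\psi:\X^N\to[0,1]$, and $P^N\psi$ is its rejection probability under $P$.
Its \emph{size} on $\D$ is $\sup_{P\in\M(\D)}P^N\psi$.
We call $Q\in\Pc$ \emph{detectable} for $\D$ if $Q^N\psi$ exceeds the size of $\psi$ on $\D$ for some $N$ and $\psi$.

Let $\M^\circ(\D)$ consist of the faithful members of $\M(\D)$ whose density is strictly positive and polynomial in the continuous coordinates.
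The next lemma shows that restricting to these distributions does not change the size of any test.
It uses two known facts.
Every DAG has a faithful distribution on $\{0,1\}^V$ (see \cite{M95} and \cite[Theorem~5]{BFM26}), and conditional independence is preserved by limits in total variation \cite{L24}.
The interpolation in the proof follows \cite{BFM26}.

\begin{lemma}\label{lem:dense}
The set $\M^\circ(\D)$ is dense in $\M(\D)$ in total variation.
\end{lemma}

\begin{proof}
Let $P,P'\in\M(\D)$ have kernels $p_v$ and $q_v$.
Replacing one kernel at a time gives
\[
\TV(P,P')\le\sum_{v}\mathbb{E}_P\int\big|p_v(x\mid X_{\pa(v)})-q_v(x\mid X_{\pa(v)})\big|\,d\mu_v(x).
\]
The integrals are at most $2$ and $P$ has a density, so the bound tends to zero when each $q_v\to p_v$ in $L^1(\mu)$.
Approximate $p_v$ in $L^1(\mu)$ by a positive continuous function and divide by its integral over $x_v$, which at most doubles the error.
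Approximate the result uniformly by a polynomial $g$ and add $1-\int g\,d\mu_v$.
This shows that distributions with positive polynomial kernels are dense in $\M(\D)$.

Apply this to the lift of a faithful binary distribution.
All members of $\M(\D)$ close enough to that lift are faithful, so some faithful distribution has positive polynomial kernels $\rho_v$.
Given any positive polynomial kernels $q_v$, let $p^t$ be the density with kernels $(1-t)q_v+t\rho_v$.
It satisfies $X_A\indep X_B\mid X_Z$ exactly when its marginals satisfy $p^t_{A\cup B\cup Z}\,p^t_Z=p^t_{A\cup Z}\,p^t_{B\cup Z}$ everywhere.
At a point where this fails for $t=1$, the difference of the two sides is a nonzero polynomial in $t$.
Thus $p^t$ is faithful for all but finitely many $t\in[0,1]$, and we let $t\to0$.
\end{proof}

\subsection{The relaxed model of a DAG}
Write $w\leadsto v$ if $\D$ has a directed path of positive length from $w$ to $v$ whose interior nodes are all continuous.
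Set
\[
F(v)=\{w\in F:w\leadsto v\},\qquad S(v)=\{v\}\cup\{w\in C:w\leadsto v\}.
\]
By considering the last edge of a path, we get
\begin{equation}\label{eq:recursion}
F(v)=(\pa(v)\cap F)\cup\bigcup_{u\in\pa(v)\cap C}F(u),\qquad
S(v)=\{v\}\cup\bigcup_{u\in\pa(v)\cap C}S(u).
\end{equation}

\begin{defn}
The \emph{relaxed model} $\Lc(\D)$ is the set of distributions on $\X$, with or without a density, that are generated by equations
\begin{equation}\label{eq:relaxed}
X_v=f_v\big(X_{F(v)},\xi_{S(v)}\big),\qquad v\in V,
\end{equation}
where $(\xi_v)_{v\in V}$ are noise variables.
\end{defn}

By \eqref{eq:recursion}, a discrete node passes on only its value, while a continuous node passes on all the arguments from which its value was computed.

\begin{ex}\label{ex:instrument}
Let $\D$ have edges $z\to t\to y$ and $t\leftarrow m\to y$, with $m$ the only continuous node.
Then \eqref{eq:relaxed} reads
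\[
X_z=f_z(\xi_z),\quad X_m=f_m(\xi_m),\quad X_t=f_t(X_z,\xi_m,\xi_t),\quad X_y=f_y(X_t,\xi_m,\xi_y).
\]
This is the instrumental variable model with hidden confounder $\xi_m$.
The observed confounder $X_m$ has been reduced to a proxy for it.
\end{ex}

\begin{lemma}\label{lem:substitute}
If each $X_v$ is a function of $X_{\pa(v)}$ and $\xi_{S(v)}$, then the law of $X$ lies in $\Lc(\D)$.
In particular, $\M(\D)\subseteq\Lc(\D)$.
\end{lemma}

\begin{proof}
Proceed in topological order.
Substitute the equations of the continuous parents of $v$ into the equation of $v$, and apply \eqref{eq:recursion}.
\end{proof}

\subsection{The relaxed model is closed}
Hidden-variable models with finite observed state spaces are known to be closed \cite{RGW18}.
To allow continuous observations, we take many independent copies of each noise variable, as in the inflation technique \cite{NW20}, and apply the following theorem.
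An array indexed by $\mathbb{N}^V$ is \emph{separately exchangeable} if its law is unchanged when a separate permutation of $\mathbb{N}$ is applied to each coordinate of the index.

\begin{thrm}[{Hoover; see \cite[Corollary~7.23]{K05}}]\label{thrm:hoover}
A separately exchangeable array $(R(\mathbf i))_{\mathbf i\in\mathbb N^V}$ with values in a standard Borel space has the same law as
$\big(G((\eta_{T,\mathbf i_T})_{T\subseteq V})\big)_{\mathbf i\in\mathbb N^V}$
for some function $G$, where the $\eta_{T,\mathbf j}$, for $T\subseteq V$ and $\mathbf j\in\mathbb N^T$, are noise variables.
\end{thrm}

\begin{prop}\label{prop:closed}
The set $\Lc(\D)$ is closed under weak limits.
\end{prop}

\begin{proof}
Given equations \eqref{eq:relaxed}, let $R_v$ be the table of values $f_v(z,\xi_{S(v)})$ as $z$ runs over the finitely many states of $X_{F(v)}$.
Then $R_v=g_v(\xi_{S(v)})$ for a function $g_v$ with values in a compact metric space.
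Solving the equations in topological order expresses $X$ as $\Phi(R)$, where $R=(R_v)_{v\in V}$ and $\Phi$ depends only on $\D$.
The map $\Phi$ is continuous, because the entries that it looks up are selected by discrete coordinates, which are locally constant.

Suppose that $Q_j\in\Lc(\D)$ converge weakly to $Q$, and let $g^j_v$ be the functions belonging to $Q_j$.
Take noise variables $\xi_{w,i}$ for $w\in V$ and $i\in\mathbb N$, and define
\[
R^j_v(\mathbf i)=g^j_v\big((\xi_{w,i_w})_{w\in S(v)}\big),\qquad \mathbf i\in\mathbb N^V.
\]
The arrays $R^j$ take values in a compact metrizable space, so a subsequence converges in law to an array $R$.
Writing $\mathbf 1=(1,\dots,1)$, we see that $\Phi(R(\mathbf 1))$ has law $Q$.
The following properties hold for each $R^j$ and pass to the limit:
\begin{enumerate}
\item the array is separately exchangeable;
\item the diagonal entries $R(i,\dots,i)$ are i.i.d.;
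\item $R_v(\mathbf i)=R_v(\mathbf i')$ almost surely whenever $\mathbf i$ and $\mathbf i'$ agree on $S(v)$.
\end{enumerate}

By (1) we may assume that $R$ has the form given in Theorem~\ref{thrm:hoover}.
Conditionally on the variable $\eta_\emptyset$ indexed by $T=\emptyset$, the diagonal entries are i.i.d.
By (2) and the law of large numbers, their conditional law almost surely equals their unconditional law.
We may therefore fix a value of $\eta_\emptyset$ without changing the law of $R(\mathbf 1)$ or losing (3).

Write $\eta_T=\eta_{T,\mathbf 1_T}$.
Fix $v$, and let $\mathbf i'$ equal $1$ on $S(v)$ and $2$ elsewhere.
The entries $R_v(\mathbf 1)$ and $R_v(\mathbf i')$ share exactly the arguments $\eta_T$ with $T\subseteq S(v)$.
Given these arguments, the two entries are independent and, by (3), equal, so they are constant.
Thus $R_v(\mathbf 1)$ is almost surely a function of the $\eta_T$ with $\emptyset\neq T\subseteq S(v)$.

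Finally, choose a node $w(T)\in T$ for each nonempty $T$, and pack the variables $\eta_T$ with $w(T)=w$ into one noise variable $\xi_w$.
Then $R_v(\mathbf 1)$ is a function of $\xi_{S(v)}$ for every $v$, which shows that $Q\in\Lc(\D)$.
\end{proof}

We next show that membership in this closed set decides which alternatives can be detected.

\section{Testing a DAG Model}\label{sec:testing}

In Subsection~\ref{subsec:hiding} we imitate a sample from any density in $\Lc(\D)$ by a sample from a randomly chosen member of $\M(\D)$.
In Subsection~\ref{subsec:dichotomy} we combine this with Proposition~\ref{prop:closed} to obtain our first main theorem.

\subsection{Hiding messages in continuous variables}\label{subsec:hiding}
Each continuous node will encode what it knows in the fine position of its value.
Its children know the code, but a test that must work for all codes cannot read it.

\begin{prop}\label{prop:hiding}
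Let $Q\in\Lc(\D)\cap\Pc$, $N\ge1$ and $\varepsilon>0$.
There is a random $P\in\M(\D)$, taking finitely many values, such that $\TV(\mathbb E[P^N],Q^N)\le\varepsilon$.
\end{prop}

\begin{proof}
Since $\TV(Q^N,Q'^N)\le N\,\TV(Q,Q')$, we may replace $Q$ by any distribution close enough to it in total variation.
We first use this to make the model finite.

Cut $[0,1]$ into equal \emph{cells}.
Let $\bar X_v$ be the cell containing $X_v$ if $v\in C$, and let $\bar X_v=X_v$ if $v\in F$.
As $Q$ has a density, its histograms converge to it in total variation as the cells shrink.
We may thus assume that, given $\bar X$, the continuous coordinates are independent and uniform in their cells.
By \eqref{eq:relaxed}, we have $\bar X_v=\bar f_v(\bar X_{F(v)},\xi_{S(v)})$ for finite-valued functions $\bar f_v$.
For large $\ell$, each of the finitely many functions $\bar f_v(z,\cdot)$ agrees, outside a set of arbitrarily small measure, with a function of $(\lceil\ell\xi_w\rceil)_{w\in S(v)}$.
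We may therefore also assume that each $\xi_v$ is uniform on $\{1,\dots,\ell\}$.

Define the \emph{message} of $v$ by
\[
W_v=\begin{cases}\bar X_v&\text{if }v\in F,\\ (\bar X_{F(v)},\xi_{S(v)})&\text{if }v\in C.\end{cases}
\]
It lies in a finite set $\mathcal W_v$ and determines $\bar X_v$.
By \eqref{eq:recursion}, it is a function of $W_{\pa(v)}$ and $\xi_v$.

For each $v\in C$, cut every cell of $\X_v$ into $k$ equal \emph{blocks}, and every block into $|\mathcal W_v|$ equal \emph{slots}.
A \emph{code} labels the slots of each block bijectively by $\mathcal W_v$.
Given a code, generate $X$ from the messages as follows.
For $v\in F$, set $X_v=W_v$.
For $v\in C$, choose a uniform block of the cell $\bar X_v$, and let $X_v$ be uniform in the slot of that block labeled $W_v$.
The resulting law $P$ has a density.
Moreover, $W_v$ can be read off from $X_v$, so each $X_v$ is a function of $X_{\pa(v)}$ and of randomness used only at $v$.
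Hence $P\in\M(\D)$.

Now choose the labelings of all blocks independently and uniformly, and draw $N$ observations from $P$.
The messages and chosen blocks are independent of the code.
The discrete coordinates and chosen blocks have the same joint law as under $Q^N$.
Condition on the messages and blocks.
If no block of any variable is chosen twice, then each labeling is consulted at most once.
In that case the continuous coordinates are independent and uniform in their blocks, exactly as under $Q^N$.
Therefore
\begin{equation}\label{eq:collision}
\TV(\mathbb E[P^N],Q^N)\le\Pr(\text{some block is chosen twice})\le\frac{nN^2}{k},
\end{equation}
and it remains to take $k$ large.
\end{proof}

\subsection{The detectable alternatives}\label{subsec:dichotomy}
Let $\|P-Q\|$ be the uniform distance between the distribution functions of $P$ and $Q$, and let $\widehat P_N$ be the empirical distribution.
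By the inequality of Kiefer and Wolfowitz \cite{KW58}, for each $\alpha\in(0,1)$ there is a constant $t_\alpha$, depending only on $\alpha$ and $n$, such that
\begin{equation}\label{eq:kw}
P^N\big(\|\widehat P_N-P\|>t_\alpha/\sqrt N\big)\le\alpha\qquad\text{for all $P$ and $N$.}
\end{equation}
Set $\Delta_\D(Q)=\inf_{P\in\M(\D)}\|Q-P\|$.
The infimum can be taken over a countable set that is dense in total variation, so $\Delta_\D(\widehat P_N)$ is measurable.

\begin{thrm}\label{thrm:dichotomy}
Let $\D$ be a DAG on $V=F\sqcup C$.
\begin{enumerate}
\item If $Q\in\Lc(\D)\cap\Pc$, then every test $\psi$, with any sample size $N$, satisfies
\[
Q^N\psi\le\sup_{P\in\M^\circ(\D)}P^N\psi .
\]
\item The test that rejects when $\Delta_\D(\widehat P_N)>t_\alpha/\sqrt N$ has size at most $\alpha$ on $\D$ for every $N$.
Its power tends to $1$ against every $Q\notin\Lc(\D)$.
\item The weak closure of $\M(\D)$ is $\Lc(\D)$.
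For $Q\in\Pc$, we have $Q\in\Lc(\D)$ if and only if $\Delta_\D(Q)=0$.
\end{enumerate}
In particular, $Q\in\Pc$ is detectable for $\D$ if and only if $Q\notin\Lc(\D)$.
\end{thrm}

\begin{proof}
For (1), Proposition~\ref{prop:hiding} gives $Q^N\psi\le\sup_{P\in\M(\D)}P^N\psi+\varepsilon$ for every $\varepsilon>0$.
By Lemma~\ref{lem:dense}, the supremum is unchanged when restricted to $\M^\circ(\D)$.

For (2), the bound on the size follows from \eqref{eq:kw}.
Uniform convergence of distribution functions implies weak convergence.
Hence Lemma~\ref{lem:substitute} and Proposition~\ref{prop:closed} give $\Delta_\D(Q)>0$ for $Q\notin\Lc(\D)$.
Whenever $\Delta_\D(Q)>0$, the power tends to $1$, because $\Delta_\D(\widehat P_N)\ge\Delta_\D(Q)-\|\widehat P_N-Q\|$.

For (3), the last sentence and (1) show that $\Delta_\D(Q)=0$ for $Q\in\Lc(\D)\cap\Pc$.
Such a $Q$ is therefore a weak limit of members of $\M(\D)$.
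An arbitrary $Q\in\Lc(\D)$ is a weak limit of its histograms, which lie in $\Lc(\D)\cap\Pc$.
Indeed, a continuous $X_v$ can be redrawn within its cell using noise split off from $\xi_v$, and it appears on the right of no equation in \eqref{eq:relaxed}.
Thus $\Lc(\D)$ is contained in the weak closure of $\M(\D)$.
The reverse inclusion follows from Lemma~\ref{lem:substitute} and Proposition~\ref{prop:closed}.
\end{proof}

Since (1) holds for every $N$, it also covers tests whose size is at most $\alpha$ only in the limit and, by truncation, sequential tests.
It does not rely on measurements of infinite precision.
For an alternative of the finite form used in Proposition~\ref{prop:hiding}, the imitating distributions are histograms with $O(k)$ levels per variable.
By \eqref{eq:collision}, a valid test needs a sample of order at least $\sqrt k$ to tell them from the alternative.

\section{Moving between Indistinguishable DAGs}\label{sec:moves}

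Theorem~\ref{thrm:dichotomy} reduces the comparison of two DAGs to the comparison of two hidden-variable models.
No complete graphical criterion is known to us for the equality of hidden-variable models in general; see \cite{E16} for partial results.
For relaxed models we obtain one.
Subsection~\ref{subsec:deletion} extracts graphical invariants from $\Lc(\D)$, and Subsection~\ref{subsec:three} gives moves that preserve $\Lc(\D)$.
Subsection~\ref{subsec:connecting} shows that the moves connect any two DAGs with the same invariants.

\subsection{Deleting discrete nodes}\label{subsec:deletion}

\begin{defn}
Two DAGs $\D$ and $\D'$ on $V$ are \emph{indistinguishable} if every test has the same size on both.
They are \emph{deletion equivalent} if $\U^{\D-K}=\U^{\D'-K}$ for all $K\subseteq F$.
\end{defn}

For a node $w$ of $\D'-K$, let the descendants of $w$ in $\D'-K$ share one fair bit, and give all other nodes the value $0$.
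We call the lift of this vector the \emph{broadcast} from $w$ in $\D'-K$.
It lies in $\M(\D')$, since every node other than $w$ either has a constant bit or copies the bit of a parent.
The inequality in the next proof is an instance of the deletion argument of Evans \cite{E12}, which generalizes Pearl's instrumental inequality \cite{P95}.

\begin{lemma}\label{lem:deletion}
If $\Lc(\D)=\Lc(\D')$, then $\D$ and $\D'$ are deletion equivalent.
\end{lemma}

\begin{proof}
Suppose that $a$ and $b$ are adjacent in $\U^{\D'-K}$ but not in $\U^{\D-K}$.
For $i\in\{0,1\}$, consider the event
\[
E_i=\{X_v=0\text{ for all }v\in K,\ \ \beta(X_a)=\beta(X_b)=i\}.
\]
Both events have probability $1/2$ under the broadcast from a common ancestor of $a$ and $b$ in $\D'-K$.

Let $P\in\Lc(\D)$ be generated by \eqref{eq:relaxed}.
Let $X^0$ solve the same equations, with the same noise, after the equations of the nodes $v\in K$ are replaced by $X^0_v=0$.
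Whenever $X$ vanishes on $K$, we have $X=X^0$.
For $v\notin K$, the variable $X^0_v$ is a function of the noise at the ancestors of $v$ in $\D-K$.
Hence $X^0_a$ and $X^0_b$ are independent.
If $s$ and $t$ are the means of $\beta(X^0_a)$ and $\beta(X^0_b)$, then
\begin{equation}\label{eq:deletion}
P(E_0)P(E_1)\le(1-s)(1-t)\,st\le\tfrac1{16}.
\end{equation}
The broadcast violates this bound, so it lies in $\Lc(\D')\setminus\Lc(\D)$.
\end{proof}

\begin{ex}\label{ex:instrument2}
Let $\D$ be as in Example~\ref{ex:instrument}, and obtain $\D'$ by adding $z\to y$.
In both DAGs, the only d-separation with a discrete conditioning set is that of $z$ and $m$ given $\emptyset$.
The additional statement $X_z\indep X_y\mid X_t,X_m$ of $\D$ conditions on a continuous variable.
Nevertheless, $z$ and $y$ are adjacent in $\U^{\D'-\{t\}}$ and not in $\U^{\D-\{t\}}$.
So \eqref{eq:deletion} gives a valid test of $\D$ that has power against a member of $\M(\D')$.
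\end{ex}

\subsection{Three moves}\label{subsec:three}

\begin{defn}
For distinct nodes $u$ and $v$ of a DAG, we allow the following \emph{moves}.
\begin{enumerate}
\item \emph{Reversal.} Reverse $u\to v$ if it is covered, meaning that $\pa(v)=\pa(u)\cup\{u\}$.
\item \emph{Chain.} Add or delete $u\to v$ if there is a path $u\to m\to v$ with $m\in C$.
\item \emph{Fork.} Add or delete $u\to v$ if $\pa(u)\subseteq\pa(v)$ and $\pa(u)\cap C\neq\emptyset$.
\end{enumerate}
\end{defn}

Each move can be undone by a move of the same type, and each produces a DAG.
For the fork move, note that a directed path from $v$ to $u$ would pass through a parent of $u$, and hence through a parent of $v$.
Reversals are due to Chickering \cite{C95}.
When $F=\emptyset$, the other two moves are instances of those in \cite{MDMS22}, and the fork move resembles an edge-adding rule for hidden-variable models \cite{E16,HLP14}.

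\begin{lemma}\label{lem:moves}
Every move preserves the relaxed model, and hence the deletion equivalence class.
\end{lemma}

\begin{proof}
A reversal preserves $\M(\D)$ \cite{C95}, and so it preserves the weak closure $\Lc(\D)$.
A chain move preserves the relation $\leadsto$.

Let $\D^+$ arise from $\D$ by a fork move that adds $u\to v$, and choose $m\in\pa(u)\cap C$.
Since $\M(\D)\subseteq\M(\D^+)$, by Theorem~\ref{thrm:dichotomy}(3) it suffices to show that $\M(\D^+)\subseteq\Lc(\D)$.
Take equations $X_w=h_w(X_{\pa_{\D^+}(w)},\epsilon_w)$ with noise variables $\epsilon_w$.
Substitute the equation of $u$ into that of $v$.
As $\pa(u)\subseteq\pa_\D(v)$, this makes $X_v$ a function of $X_{\pa_\D(v)}$, $\epsilon_u$ and $\epsilon_v$.
Pack $\epsilon_m$ and $\epsilon_u$ into $\xi_m$, let $\xi_u$ be a new noise variable, and set $\xi_w=\epsilon_w$ otherwise.
In $\D$ we have $m\in S(u)\cap S(v)$, so Lemma~\ref{lem:substitute} applies.

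The last assertion follows from Lemma~\ref{lem:deletion}.
\end{proof}

\subsection{Connecting a deletion equivalence class}\label{subsec:connecting}
Fix a deletion equivalence class.
For distinct nodes, write $u\lhd v$ if $\ngh[u]\subseteq\ngh[v]$ in $\U^{\D-K}$ for every $K\subseteq F\setminus\{u,v\}$.
This relation does not depend on the member $\D$ of the class.
It adapts the neighborhood comparisons of \cite{TIL15,WL20} to the deletion of nodes.
Let $\ma_K(v)$ denote $\ma(v)$ computed in $\D-K$.
By \eqref{eq:nbhd},
\[
u\lhd v\iff\ma_K(u)\subseteq\ma_K(v)\text{ for all }K\subseteq F\setminus\{u,v\}.
\]
In particular, $u\lhd v$ whenever some member of the class contains the edge $u\to v$.
The relation need not be transitive, but a weaker property holds.

\begin{lemma}\label{lem:transitive}
Let $u,x,v$ be distinct nodes with $u\lhd x\lhd v$.
If, in some member of the class, $x$ is an ancestor of neither $u$ nor $v$, then $u\lhd v$.
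\end{lemma}

\begin{proof}
Work in that member.
Let $K\subseteq F\setminus\{u,v\}$ and $K'=K\setminus\{x\}$.
Deleting $x$ does not affect the subgraph on the ancestors of $u$ and $v$, so
\[
\ma_K(u)=\ma_{K'}(u)\subseteq\ma_{K'}(x)\subseteq\ma_{K'}(v)=\ma_K(v).\qedhere
\]
\end{proof}

Given a topological order $<$ of a DAG, we \emph{saturate} the DAG by adding edges $u\to v$ with $u<v$, through chain and fork moves, for as long as possible.

\begin{lemma}\label{lem:saturate}
After saturation, $u\to v$ is an edge if and only if $u<v$ and $u\lhd v$.
\end{lemma}

\begin{proof}
The saturated DAG $\D$ lies in the class by Lemma~\ref{lem:moves}, so all its edges have the stated form.
Conversely, let $u<v$ and $u\notin\pa(v)$.
We build a path $u=u_0\leftarrow u_1\leftarrow\dots\leftarrow u_j$ of nodes outside $\pa(v)$.
If $u_i$ has a continuous parent, then $\pa(u_i)\not\subseteq\pa(v)$, since otherwise a fork move would add $u_i\to v$.
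In this case choose $u_{i+1}\in\pa(u_i)\setminus\pa(v)$.
The process stops at a node $u_j$ with no continuous parent.

Let $K=F\setminus\{u_0,\dots,u_j,v\}$.
All parents of $u_j$ are discrete and precede $u_j$, so they lie in $K$.
Thus $u_j\in\ma_K(u)$.
Suppose that $\D-K$ has a directed path from $u_j$ to $v$, and let $u_i$ be the last of $u_0,\dots,u_j$ on it.
The nodes of the path strictly between $u_i$ and $v$ are continuous.
Since no chain move can add an edge, it follows that $u_i\in\pa(v)$, a contradiction.
Hence $u_j\notin\ma_K(v)$, and $u\lhd v$ fails.
\end{proof}

We can now prove our second main theorem.
As in Chickering's proof of Meek's conjecture \cite{C02}, we remove one common sink at a time.

\begin{thrm}\label{thrm:classification}
For DAGs $\D$ and $\D'$ on $V=F\sqcup C$, the following are equivalent:
\begin{enumerate}
\item $\D$ and $\D'$ are indistinguishable;
\item $\Lc(\D)=\Lc(\D')$;
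\item $\U^{\D-K}=\U^{\D'-K}$ for every $K\subseteq F$;
\item $\D$ can be transformed into $\D'$ by reversal, chain and fork moves.
\end{enumerate}
Whether these conditions hold can be decided in time polynomial in $n$.
\end{thrm}

\begin{proof}
Condition (1) says that no member of $\M(\D')$ is detectable for $\D$, and vice versa.
By Theorem~\ref{thrm:dichotomy}, this means that $\M(\D')\subseteq\Lc(\D)$ and $\M(\D)\subseteq\Lc(\D')$.
Taking weak closures shows that this is equivalent to (2).
Lemma~\ref{lem:deletion} shows that (2) implies (3), and Lemma~\ref{lem:moves} shows that (4) implies (2).

We prove that (3) implies (4) by induction on $n$, the case $n=1$ being trivial.
Since moves can be undone, we may apply them to both DAGs.
Saturate $\D$ in a topological order, and let $v$ be the last node of that order.
Then $v$ is a sink of $\D$ and, by Lemma~\ref{lem:saturate}, its parent set is
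\[
A=\{b:b\lhd v\}.
\]
We will turn $v$ into a sink of $\D'$ with the same parents.
Write $\pa'$ for parents in $\D'$, and saturate $\D'$ in one of its own topological orders $<$.
Whenever $\D'$ is saturated,
\begin{equation}\label{eq:children}
\pa'(v)\subseteq\pa'(u)\qquad\text{for every child $u$ of $v$ in $\D'$.}
\end{equation}
Indeed, if $a\in\pa'(v)$, then $a\lhd v\lhd u$.
As $v$ is a sink of $\D$, Lemma~\ref{lem:transitive} gives $a\lhd u$, and then Lemma~\ref{lem:saturate} gives $a\in\pa'(u)$.

Suppose that some element of $A$ comes after $v$ in the order $<$, and let $b$ be the first such element.
Consider $a\in\pa'(b)\setminus\{v\}$.
We have $a\lhd b\lhd v$, and $b$ comes after both $a$ and $v$.
Lemma~\ref{lem:transitive}, applied in $\D'$, gives $a\in A$.
By the choice of $b$ we have $a<v$, and so $a\in\pa'(v)$.
Thus
\[
\pa'(b)\setminus\{v\}\subseteq\pa'(v).
\]
If $v\to b$ is an edge of $\D'$, then this inclusion and \eqref{eq:children} show that it is covered, and we reverse it.
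In either case all parents of $b$ now precede $v$.
Moving $b$ to the position just before $v$ therefore gives a topological order, in which we saturate again.
The number of nodes after $v$ has decreased.
After fewer than $n$ repetitions, all of $A$ precedes $v$, and so $\pa'(v)=A$.

Suppose that $v$ still has a child $u$ in $\D'$.
Then $u\notin A$.
For $K=F\setminus\{u,v\}$, the nodes $u$ and $v$ are adjacent in $\U^{\D'-K}=\U^{\D-K}$.
Since $v$ is a sink of $\D$, it must have a parent in $\D-K$.
This parent lies in $A$, so it is not $u$, and hence it is continuous.
Thus $\pa'(v)\cap C\neq\emptyset$.
By \eqref{eq:children}, we can now delete every edge out of $v$ by a fork move.

At this point $v$ is a sink with parent set $A$ in both DAGs.
Removing a sink from a DAG just removes that node from its unconditional dependence graph.
Hence $\D-\{v\}$ and $\D'-\{v\}$ satisfy (3), and by induction they are connected by moves.
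These moves remain available when the sink $v$ is attached, since attaching it changes no other parent set.
This proves (4).

Finally, the construction can be attempted on any pair of DAGs, with $A$ defined as the parent set of $v$ after $\D$ is saturated.
It never computes $\lhd$, and it takes polynomially many steps.
Stop if a prescribed move is not allowed, if a prescribed order is not topological, or if $v$ does not end as a sink with parent set $A$.
If (3) holds, none of these failures occurs.
If none occurs, the construction exhibits the moves in (4).
\end{proof}

When $C=\emptyset$ only reversals are available, so indistinguishability is Markov equivalence.
When $F=\emptyset$, condition (3) is unconditional equivalence.

\subsection{Untestable and fully testable DAGs}
We apply the two main theorems to the extreme cases.
The first corollary, applied to $a\leftarrow c\to b$ with $c$ continuous, recovers the theorem of Shah and Peters for three variables.

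\begin{coro}\label{coro:untestable}
No distribution in $\Pc$ is detectable for $\D$ if and only if every two nodes of $\D$ are joined by a trek whose interior nodes are continuous.
\end{coro}

\begin{proof}
A complete DAG has model $\Pc$, so nothing is detectable exactly when $\D$ is indistinguishable from a complete DAG.
By Theorem~\ref{thrm:classification}, this holds exactly when every $\U^{\D-K}$ is complete.
For a pair $a,b$ it suffices to check $K=F\setminus\{a,b\}$.
\end{proof}

\begin{coro}\label{coro:testable}
Every distribution in $\Pc\setminus\M(\D)$ is detectable for $\D$ if and only if every two nonadjacent nodes of $\D$ are d-separated by some set of discrete nodes.
\end{coro}

\begin{proof}
The \emph{family} of a node consists of the node and its parents.
The \emph{moral graph} of a DAG joins two nodes when they lie in a common family.
Sets $A$ and $B$ are d-separated by $Z$ exactly when $Z$ separates them in the moral graph of the subgraph on $\an(A\cup B\cup Z)$ \cite{L96}.
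Call nonadjacent nodes $u,v$ \emph{linked} if the moral graph on $\an(\{u,v\})$ has a path between them with continuous interior.
Put $Z=\an(\{u,v\})\setminus\{u,v\}$.
A linked pair is d-separated by no discrete set, and a nonadjacent pair that is not linked is d-separated by $Z\cap F$.
By Theorem~\ref{thrm:dichotomy}, we must show that $\Lc(\D)\cap\Pc=\M(\D)$ exactly when no pair is linked.

Suppose that $u$ and $v$ are linked.
Form $\D^*$ by giving each $w\in C$ a new child $w^*$, and set $w^*=w$ for $w\in F$.
Let $B$ be a binary vector faithful to $\D^*$, and let $Q$ be the law of the lift $X$ of $(B_{w^*})_{w\in V}$.
By \eqref{eq:recursion}, each $B_w$ with $w\in V$ is a function of $B_{F(w)}=X_{F(w)}$ and the noise at $S(w)$.
For $w\in C$, pack the noise of $w^*$ and of the lift into the noise at $w$.
This shows that $Q\in\Lc(\D)\cap\Pc$.
The set $Z$ d-separates $u$ and $v$ in $\D$.
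However, the linking path, extended to $u^*$ and $v^*$, avoids $\{w^*:w\in Z\}$.
By faithfulness, $X_u\indep X_v\mid X_Z$ fails under $Q$, so $Q\notin\M(\D)$.

Now suppose that no pair is linked.
Then $w\leadsto v$ implies $w\in\pa(v)$.
Form $\widehat\D$ by adding, for each $m\in C$, a source $\widehat m$ whose children are $m$ and the children of $m$.
If $X$ solves \eqref{eq:relaxed}, then $(X,\xi_C)$ is Markov to $\widehat\D$, with $\xi_m$ placed at $\widehat m$.
Fix a topological order of $\D$ and a node $v$, and let $T$ be the set of predecessors of $v$ outside $\pa_\D(v)$.
It suffices to show that $\pa_\D(v)$ d-separates $v$ from $T$ in $\widehat\D$.

If it does not, the relevant moral graph has a path $v,\widehat m_1,\dots,\widehat m_j,u$ with $u\in T$.
Each step of this path lies in the family of $v$ or of a predecessor of $v$.
If some step uses the family of a node of $T$, we end the path at that node at the first such step, and rename it $u$.
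Then every step uses the family of a node in $\pa_\D(v)\cup\{u,v\}$.
If $\widehat m$ lies in the family of such a node in $\widehat\D$, then $m$ lies in its family in $\D$.
Removing the hats therefore connects $v$ to $u$ through continuous nodes in the moral graph on $\an_\D(\{u,v\})$.
So $u$ and $v$ are linked, a contradiction.
\end{proof}

\section{Continuous Data and Unconditional Equivalence}\label{sec:continuous}

From now on all variables are continuous.
By Theorem~\ref{thrm:classification}, the classes of indistinguishable DAGs are the UECs.
On five nodes, for example, the $8\,782$ MECs \cite{GP01} collapse to the $462$ classes counted in \cite{DMMS22}.
By Corollary~\ref{coro:untestable}, a DAG has a testable implication if and only if it has at least two sources.
We now describe these implications in terms of $\U^\D$.

\subsection{The relaxed model of a UEC}
The sets $\de(s)$, as $s$ runs over the sources of $\D$, form the unique minimum edge clique cover $\E^\U$ of $\U=\U^\D$ \cite[Section~2.3]{DMMS22}.
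Here an isolated node counts as a clique of the cover.
The necessity in part (2) below is the common ancestor argument of \cite{E16,SA15}.

\begin{thrm}\label{thrm:cliques}
Let $F=\emptyset$, and let $\D$ and $\D'$ have unconditional dependence graphs $\U$ and $\U'$.
\begin{enumerate}
\item The model $\Lc(\D)$ consists of the laws of vectors $X_v=f_v(\xi_J:v\in J\in\E^\U)$, with one noise variable $\xi_J$ for each clique $J\in\E^\U$.
\item No member of $\M(\D')$ is detectable for $\D$ if and only if every clique of $\E^{\U'}$ is contained in a clique of $\E^\U$.
\end{enumerate}
\end{thrm}

\begin{proof}
Here $S(v)=\an(v)$.
Packing each $\xi_w$ into the noise of one source in $\ma(w)$ makes $X_v$ a function of $\xi_{\ma(v)}$.
Conversely, $\ma(v)\subseteq S(v)$.
This proves (1).

For (2), suppose that the containments hold.
Packing the noise of each clique of $\E^{\U'}$ into that of a clique of $\E^\U$ containing it gives $\Lc(\D')\subseteq\Lc(\D)$.
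Suppose instead that $J=\de_{\D'}(s)\in\E^{\U'}$ lies in no clique of $\E^\U$.
Under the broadcast from $s$ in $\D'$, the bits $\beta(X_v)$ for $v\in J$ all equal one fair bit.
If the broadcast had the form in (1), then each noise variable would be absent from the equation of some $v\in J$.
Resampling any one noise variable would almost surely leave the common bit unchanged.
Resampling them one after another shows that the bit is constant, a contradiction.
Theorem~\ref{thrm:dichotomy} now gives both directions.
\end{proof}

\begin{ex}
Let $\D$ have sources $1,2,3$ and nodes $4,5,6$ with parent sets $\{1,2\}$, $\{2,3\}$ and $\{1,3\}$.
Let $\D'$ have only the edges $4\to5\to6$.
Then $\U^{\D'}$ is a subgraph of $\U^\D$, so every member of $\M(\D')$ satisfies all marginal independences of $\D$.
Yet $\{4,5,6\}$ lies in no clique of $\E^{\U^\D}$, so some member of $\M(\D')$ is detectable for $\D$.
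\end{ex}

\subsection{Implications beyond marginal independence}
The \emph{marginal independences} of $\D$ are the statements $X_A\indep X_B$ for disjoint sets $A,B$ joined by no edge of $\U^\D$.
They hold throughout $\Lc(\D)$.
The obstruction in the next theorem is the Bell argument of \cite{CHSH69}, in the form given by Fritz \cite{F12}.
Related results for hidden-variable models appear in \cite{E23}.

\begin{thrm}\label{thrm:bell}
Let $F=\emptyset$.
Some $Q\in\Pc$ satisfies all marginal independences of $\D$ and is detectable for $\D$ if and only if $\U^\D$ has an induced path on four nodes.
\end{thrm}

\begin{proof}
Suppose that there is no such path.
If $\ma(u)$ and $\ma(v)$ intersected without being nested, then sources $s\in\ma(u)\setminus\ma(v)$ and $t\in\ma(v)\setminus\ma(u)$ would give an induced path $s,u,v,t$.
Hence any two of these sets are nested or disjoint.
Order the nodes by increasing $|\ma(v)|$, with the sources first.
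Let $\D'$ have the edge $u\to v$ whenever $u$ precedes $v$ and $\ma(u)\subseteq\ma(v)$.
It has the same sources and the same sets $\ma(v)$ as $\D$, so $\U^{\D'}=\U^\D$.
If $w$ precedes $v$ and is not in $\pa_{\D'}(v)$, then $\ma(w)\cap\ma(v)=\emptyset$.
So no edge of $\U^\D$ joins $\{v\}\cup\pa_{\D'}(v)$ to the other predecessors of $v$.
The marginal independences therefore imply the ordered Markov property of $\D'$.
Every $Q\in\Pc$ satisfying them lies in $\M(\D')\subseteq\Lc(\D')=\Lc(\D)$, and is not detectable.

Conversely, let $a,b,c,d$ be an induced path.
Let the bits $B_v$ for $v\neq c$ be independent and fair, and define $B_c$ by
\begin{equation}\label{eq:box}
B_b+B_c=B_aB_d\pmod 2 .
\end{equation}
Let $Q$ be the law of the lift.
Each of the triples $(B_a,B_b,B_d)$ and $(B_a,B_c,B_d)$ consists of independent bits.
If two disjoint sets both meet the path and no edge joins them, then their union misses $b$ or $c$.
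Hence $Q$ satisfies all marginal independences of $\D$.

Suppose that $Q\in\Lc(\D)$, and write each $X_v$ as a function of $\xi_{\ma(v)}$.
The set $\ma(a)$ is disjoint from $\ma(c)\cup\ma(d)$, and $\ma(d)$ is disjoint from $\ma(a)\cup\ma(b)$.
Fix the noise at all sources outside $\ma(a)\cup\ma(d)$, at a value for which \eqref{eq:box} still holds almost surely.
Then $(B_a,B_b)$ is independent of $(B_d,B_c)$, and $B_a$ and $B_d$ remain fair.
For $i,j\in\{0,1\}$, choose $b_i$ and $c_j$ such that $(B_a,B_b)=(i,b_i)$ and $(B_d,B_c)=(j,c_j)$ have positive probability.
By independence, $b_i+c_j=ij\pmod 2$ for all four pairs $(i,j)$.
Adding these equations gives $0=1$.
Thus $Q\notin\Lc(\D)$, and $Q$ is detectable.
\end{proof}

\subsection{Confidence sets for the DAG}
A data-dependent set $\mathcal C_N$ of DAGs is a \emph{valid confidence set} at level $1-\alpha$ if $P^N(\D\in\mathcal C_N)\ge1-\alpha$ for every DAG $\D$ and every $P\in\M^\circ(\D)$.

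\begin{coro}
Let $F=\emptyset$ and $P\in\M(\D)$.
\begin{enumerate}
\item Every valid confidence set satisfies $P^N(\D'\in\mathcal C_N)\ge1-\alpha$ for each $\D'$ in the UEC of $\D$.
\item The set $\mathcal C_N=\{\D':\Delta_{\D'}(\widehat P_N)\le t_\alpha/\sqrt N\}$ is valid.
If $P$ is faithful to $\D$ and $N$ is large enough, depending on $P$, then with probability at least $1-\alpha$ the members of $\mathcal C_N$ whose unconditional dependence graphs have the fewest edges are exactly the UEC of $\D$.
\end{enumerate}
\end{coro}

\begin{proof}
For (1), we have $P\in\Lc(\D)=\Lc(\D')$.
Apply Theorem~\ref{thrm:dichotomy}(1) to the test that rejects when $\D'\notin\mathcal C_N$.

For (2), the event $\|\widehat P_N-P\|\le t_\alpha/\sqrt N$ has probability at least $1-\alpha$.
On this event, $\mathcal C_N$ contains every $\D'$ with $\Delta_{\D'}(P)=0$ and no $\D'$ with $\Delta_{\D'}(P)>2t_\alpha/\sqrt N$.
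This proves validity.
By Theorem~\ref{thrm:dichotomy}(3), it also gives $\mathcal C_N=\{\D':P\in\Lc(\D')\}$ on this event for large $N$.
That set contains the UEC of $\D$.
If $P\in\Lc(\D')$, then nodes that are nonadjacent in $\U^{\D'}$ are independent under $P$.
Faithfulness then shows that $\U^\D$ is a subgraph of $\U^{\D'}$.
\end{proof}

\subsubsection*{Summary and conclusions}
For continuous data with no quantitative restriction on the density, the unconditional dependence graph marks the exact limit of what valid tests can resolve.
A procedure that separates DAGs within a UEC, with error control over the whole model, must draw on a further assumption such as Gaussianity or a known smoothness bound.
Each discrete variable adds information, and Theorem~\ref{thrm:classification} expresses this gain through the unconditional dependence graphs of subgraphs.

One question is left open.
For mixed data we have a graphical criterion for $\Lc(\D')=\Lc(\D)$, but not for the inclusion $\Lc(\D')\subseteq\Lc(\D)$.
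Such a criterion would generalize both Theorem~\ref{thrm:cliques}(2) and Chickering's characterization of the inclusion of DAG models \cite{C02}.

\begin{thebibliography}{99}

\bibitem{BFM26} P.~Boeken, P.~Forr\'e and J.~M. Mooij. Are Bayesian networks typically faithful? arXiv:2410.16004, version of September 2026.

\bibitem{BSGM26} P.~Boeken, E.~Skapinakis, K.~Genin and J.~M. Mooij. Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946, 2026.

\bibitem{C95} D.~M. Chickering. A transformational characterization of equivalent Bayesian network structures. In \emph{Uncertainty in Artificial Intelligence}, 1995.

\bibitem{C02} D.~M. Chickering. Optimal structure identification with greedy search. \emph{Journal of Machine Learning Research}, 3, 2002.

\bibitem{CHSH69} J.~F. Clauser, M.~A. Horne, A.~Shimony and R.~A. Holt. Proposed experiment to test local hidden-variable theories. \emph{Physical Review Letters}, 23, 1969.

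\bibitem{DMMS22} D.~Deligeorgaki, A.~Markham, P.~Misra and L.~Solus. Combinatorial and algebraic perspectives on the marginal independence structure of Bayesian networks. arXiv:2210.00822, 2022.

\bibitem{DP94} A.~Dembo and Y.~Peres. A topological criterion for hypothesis testing. \emph{Annals of Statistics}, 22, 1994.

\bibitem{E12} R.~J. Evans. Graphical methods for inequality constraints in marginalized DAGs. In \emph{IEEE International Workshop on Machine Learning for Signal Processing}, 2012.

\bibitem{E16} R.~J. Evans. Graphs for margins of Bayesian networks. \emph{Scandinavian Journal of Statistics}, 43, 2016.

\bibitem{E23} R.~J. Evans. Latent-free equivalent mDAGs. arXiv:2209.06534, 2022.

\bibitem{F12} T.~Fritz. Beyond Bell's theorem: correlation scenarios. \emph{New Journal of Physics}, 14, 2012.

\bibitem{GP01} S.~B. Gillispie and M.~D. Perlman. Enumerating Markov equivalence classes of acyclic digraph models. In \emph{Uncertainty in Artificial Intelligence}, 2001.

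\bibitem{HLP14} J.~Henson, R.~Lal and M.~F. Pusey. Theory-independent limits on correlations from generalized Bayesian networks. \emph{New Journal of Physics}, 16, 2014.

\bibitem{K05} O.~Kallenberg. \emph{Probabilistic Symmetries and Invariance Principles}. Springer, 2005.

\bibitem{KW58} J.~Kiefer and J.~Wolfowitz. On the deviations of the empiric distribution function of vector chance variables. \emph{Transactions of the American Mathematical Society}, 87, 1958.

\bibitem{L96} S.~L. Lauritzen. \emph{Graphical Models}. Oxford University Press, 1996.

\bibitem{L24} S.~L. Lauritzen. Total variation convergence preserves conditional independence. \emph{Statistics \& Probability Letters}, 2024.

\bibitem{MDMS22} A.~Markham, D.~Deligeorgaki, P.~Misra and L.~Solus. A transformational characterization of unconditionally equivalent Bayesian networks. In \emph{Probabilistic Graphical Models}, 2022.

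\bibitem{M95} C.~Meek. Strong completeness and faithfulness in Bayesian networks. In \emph{Uncertainty in Artificial Intelligence}, 1995.

\bibitem{NW20} M.~Navascu\'es and E.~Wolfe. The inflation technique completely solves the causal compatibility problem. \emph{Journal of Causal Inference}, 8, 2020.

\bibitem{NBW21} M.~Neykov, S.~Balakrishnan and L.~Wasserman. Minimax optimal conditional independence testing. \emph{Annals of Statistics}, 49, 2021.

\bibitem{P95} J.~Pearl. On the testability of causal models with latent and instrumental variables. In \emph{Uncertainty in Artificial Intelligence}, 1995.

\bibitem{RSSW03} J.~M. Robins, R.~Scheines, P.~Spirtes and L.~Wasserman. Uniform consistency in causal inference. \emph{Biometrika}, 90, 2003.

\bibitem{RGW18} D.~Rosset, N.~Gisin and E.~Wolfe. Universal bound on the cardinality of local hidden variables in networks. \emph{Quantum Information and Computation}, 18, 2018.

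\bibitem{SP20} R.~D. Shah and J.~Peters. The hardness of conditional independence testing and the generalised covariance measure. \emph{Annals of Statistics}, 48, 2020.

\bibitem{SA15} B.~Steudel and N.~Ay. Information-theoretic inference of common ancestors. \emph{Entropy}, 17, 2015.

\bibitem{S26} D.~J. Sutherland. Conditional independence is not (quite) pointwise testable. arXiv:2609.24221, 2026.

\bibitem{TIL15} J.~Textor, A.~Idelberger and M.~Li\'skiewicz. Learning from pairwise marginal independencies. In \emph{Uncertainty in Artificial Intelligence}, 2015.

\bibitem{VP90} T.~Verma and J.~Pearl. Equivalence and synthesis of causal models. In \emph{Uncertainty in Artificial Intelligence}, 1990.

\bibitem{WL20} M.~Wien\"obst and M.~Li\'skiewicz. Recovering causal structures from low-order conditional independencies. In \emph{AAAI Conference on Artificial Intelligence}, 2020.

\end{thebibliography}

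\end{document}
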